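# Dual Constrained Single Machine Sequencing With Nondecreasing Costs: Speed 12 Matches the Unit-Speed Optimum in Polynomial Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider nonpreemptive sequencing on one machine with release dates, hard deadlines, and an arbitrary nondecreasing completion cost for each job. We give a deterministic polynomial-time algorithm that either proves an instance infeasible at unit speed or returns a schedule for a machine of speed 12. That schedule meets every release date and deadline, and it costs no more than the best feasible schedule at unit speed. The result covers total weighted completion time, weighted flow time, weighted tardiness, and the weighted number of late jobs, with or without deadlines. It rests on a lower bound that lies between the optimal values at speed 12 and at speed 1. Dualizing the deadlines gives no such bound for any constant speed.**

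***Note to Practitioners*—When jobs have both release dates and deadlines, a standard lower bound can be far too optimistic, because it overlooks that a long job does not fit between urgent short ones. The bound developed here accounts for this effect. Its value can always be attained, with all deadlines met, by a machine that is a fixed factor faster. The factor is a worst-case measure of the quality of the bound, not a recommendation on capacity. The linear program involved is large, and we report no computational experience.**

***Index Terms*—Deadlines, linear programming, lower bound, release dates, scheduling, speed augmentation, weighted completion time (WCT).**

## I. Introduction

Single-machine problems with both release dates and deadlines arise when a job shop is decomposed by machine. Pan and Shi [11] study such a problem, $1|r_j,\bar d_j|\sum w_jC_j$, which they call WCT, and solve it by branch and bound with a Lagrangian lower bound. They point out that the effect of infeasibility on lower bounds had not been examined. This raises two questions. Is there an efficiently computable bound for WCT with a worst-case guarantee? Can a schedule that attains the bound be constructed efficiently?

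We treat a more general problem. Each job $j\in\mathcal J=\{1,\ldots,n\}$ has a rational release date $r_j\ge0$, a rational processing time $p_j>0$, a rational or infinite deadline $\bar d_j$, and a nondecreasing cost function $f_j:[0,\infty)\to\mathbb R$. We assume that $f_j$ is rational at rational points and can be evaluated there in polynomial time. On a machine of speed $s$, job $j$ runs without interruption for $p_j/s$ time units. The problem at speed $s$ is

$$
\begin{aligned}
\mathrm{OPT}_s=\min\ &\sum_{j=1}^n f_j(C_j)\\
\text{s.t. }\ & r_j+p_j/s\le C_j\le\bar d_j &&\forall j\\
& C_i\le C_j-p_j/s\ \text{ or }\ C_j\le C_i-p_i/s &&\forall i\ne j.
\end{aligned}
$$

A schedule that satisfies these constraints is *feasible at speed $s$*, and $\mathrm{OPT}_s=\infty$ if there is none. WCT is the case $s=1$, $f_j(t)=w_jt$, $w_j\ge0$.

Feasibility at unit speed is NP-complete [3], so no approximation ratio is attainable there unless P = NP. Even without deadlines, total flow time is hard to approximate within $n^{1/2-\epsilon}$ [9]. The usual remedy is to give the algorithm a faster machine and compare its cost with $\mathrm{OPT}_1$ [8], [12].

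The closest earlier work is that of Bansal *et al.* [1]. They give polynomial algorithms with constant speed and constant ratio for weighted flow time (speed 12, ratio 4) and for unweighted tardiness. They attain ratio 1 for unweighted throughput. For weighted tardiness they need extra machines as well as extra speed. Im *et al.* [7] obtain much smaller speeds, and ratios of 1 or $1+\epsilon$, for several of these objectives and also on parallel machines, but in quasi-polynomial time. Arbitrary nondecreasing costs have been studied when preemption is allowed [2], and when all release dates are equal, in which case speed $1+\epsilon$ suffices for optimal cost [6]. For WCT itself, the exact methods of [5] and [11] take exponential time in the worst case. To our knowledge, no polynomial algorithm with constant speed and constant ratio was known for general costs, or even for weighted tardiness, on a single nonpreemptive machine with release dates.

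We show that constant speed suffices for all nondecreasing costs, with no loss in cost. In polynomial time, we either establish that $\mathrm{OPT}_1=\infty$ or compute a number $\mathrm{LB}$ and a schedule that is feasible at speed 12 and satisfies

$$\mathrm{OPT}_{12}\le\sum_j f_j(C_j)\le \mathrm{LB}\le \mathrm{OPT}_1. \tag{1}$$

Several tools are borrowed. Dyadic alignment of jobs, and the idea of charging a short job for a long job that is running at its release date, come from [1]. Preserving cost by rounding inside an integral polytope follows Shmoys and Tardos [14]. Sampling a tree from the top with conditional probabilities appears in Garg *et al.* [4]. Our new step is a rule that rescales the fractional assignment of a job according to what has been placed over its release date. Under this rule every job finishes stochastically no later than in the relaxation, while the load on the machine is bounded in every outcome.

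Section II derives the lower bound, and Section III rounds it to an assignment of jobs to time intervals. Section IV turns the assignment into a timetable. Section V states the main theorem and its consequences, and Section VI discusses what remains open.

## II. Lower Bound

### A. Limits of Dualizing the Deadlines

The bound LBPS of [11] is a value of the Lagrangian

$$L(\mathbf a,\mathbf b)=\min\sum_j\left[w_jC_j+a_j(r_j+p_j-C_j)+b_j(C_j-\bar d_j)\right],$$

where $\mathbf a,\mathbf b\ge\mathbf 0$ and the minimum is over unit-speed schedules that respect the release dates. No choice of multipliers gives a guarantee like (1).

*Proposition 1:* For all $s\ge1$ and $R\ge1$, there is an instance of WCT, feasible at unit speed, such that $L(\mathbf a,\mathbf b)\le\mathrm{OPT}_s/R$ for all $\mathbf a,\mathbf b\ge\mathbf 0$.

*Proof:* Take integers $P\ge4s$ and $N\ge P^2$. For $k=0,\ldots,N-1$, there is a short job with window $[2k,2k+2]$, processing time 1, and weight 0. One long job has window $[0,2N+P]$, processing time $P$, and weight 1. Starting the long job at time $2N$ gives a feasible schedule. At speed $s$ the long job lasts at least 4 time units, so it covers the whole window of a short job if it starts by time $2N-2$. Hence $\mathrm{OPT}_s>2N-2$.

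Now draw $i$ uniformly from $\{0,\ldots,P^2-1\}$. At unit speed, start the long job at time $2i$ and run the short jobs in order as early as possible. Short job $k$ is delayed only if $k-P<i\le k$, and then by at most $P$. Its expected delay is at most 1, so every deadline is met in expectation. Averaging the Lagrangian objective over these schedules gives $L(\mathbf a,\mathbf b)\le2P^2+P$. Now choose $N$ large. ■

### B. Cells

A *cell* is an interval $v=[\alpha_v,\beta_v)=[k2^\ell,(k+1)2^\ell)$, where $k\ge0$ and $\ell$ are integers. Its length is denoted by $|v|$. Any two cells are nested or disjoint. The *level* of job $j$ is the integer power of two $\lambda_j$ with

$$2\lambda_j\le p_j<4\lambda_j. \tag{12}$$

Every interval of length $p_j$ in $[0,\infty)$ therefore contains a cell of length $\lambda_j$.

A window may contain exponentially many cells, so we select a polynomial number of candidates. Let $K=4n(n+1)$ and $A_j^0=\{r_j\}$. For $k=0,1,2$, obtain $A_j^{k+1}$ from $A_j^k$ by adding, for every $a\in A_j^k$ and every job $i$, all multiples of $\lambda_i$ in $(a,a+K\lambda_i]$. Define

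$$V_j=\{v:\ |v|=\lambda_j,\ \ r_j\le\alpha_v,\ \ \beta_v\le\bar d_j,\ \ \beta_v\in A_j^3\},\qquad V=\bigcup_jV_j .$$

Then $|V_j|\le(1+nK)^3$.

*Lemma 2:* For every schedule $\{C_j\}$ that is feasible at unit speed, there are pairwise disjoint cells $v_j\in V_j$ with $\beta_{v_j}\le C_j$ for all $j$.

*Proof:* For each job $i$, choose a cell $B_i$ of length $\lambda_i$ inside $[C_i-p_i,C_i)$. These cells are disjoint.

Fix $j$. Removing all the cells $B_i$ from $[r_j,\alpha_{B_j})$ leaves at most $n$ maximal intervals, which we call *gaps*. A gap is *long* if its length is at least $(n+1)\lambda_j$. Let $e_j$ be the left end of the first long gap, or let $e_j=\alpha_{B_j}$ if there is no long gap.

Jobs without a long gap keep $v_j=B_j$. We treat the other jobs in nondecreasing order of level. The interval $[e_j,e_j+(n+1)\lambda_j)$ contains at least $n$ cells of length $\lambda_j$, none of which meets any $B_i$. Each job moved earlier has level at most $\lambda_j$, so its new cell meets at most one of them. Thus one of them is free, and we take it as $v_j$. The resulting cells are disjoint and satisfy

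$$r_j\le e_j\le\alpha_{v_j},\qquad \beta_{v_j}\le\min\{C_j,\ e_j+(n+1)\lambda_j\}.$$

It remains to show that $\beta_{v_j}\in A_j^3$. Call $B_i$ *big* if $\lambda_i\ge2(n+1)\lambda_j$. At most two big cells meet $[r_j,e_j)$. Indeed, suppose that three do, and let $B_i$ be the middle one. Then $[C_i-p_i,C_i)$ lies inside $[r_j,e_j)$. On one side of $B_i$, it has an uncovered part of length at least $(p_i-\lambda_i)/2\ge(n+1)\lambda_j$. This part lies in a long gap that begins before $e_j$, a contradiction.

The rest of $[r_j,e_j)$ consists of at most $n$ gaps that are not long and parts of at most $n$ cells that are not big. Its total length is at most $3n(n+1)\lambda_j$. List $r_j$, the right ends of the big cells that meet $[r_j,e_j)$, and $\beta_{v_j}$, in that order. Each term after the first is the right end of a cell of some length $\lambda_i\ge\lambda_j$. It exceeds the preceding term by a positive amount that is at most $3n(n+1)\lambda_j+(n+1)\lambda_i\le K\lambda_i$. There are at most three such terms, so $\beta_{v_j}\in A_j^3$. ■

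### C. The Linear Program

The cells that may delay job $j$ are the longer ones that straddle its release date:

$$W_j=\{w\in V:\ |w|>\lambda_j,\ \alpha_w<r_j<\beta_w\}.$$

They form a chain under inclusion. Any cell of $V$ that contains a member of $W_j$ also belongs to $W_j$.

For $v\in V_j$, let $x_{jv}\ge0$ be the extent to which job $j$ uses $v$. Put $x_{jv}=0$ for $v\notin V_j$, and write $y_v=\sum_jx_{jv}$. Sums over cells range over $V$. The linear program (LP) is

$$\mathrm{LB}=\min\sum_j\sum_v f_j(\beta_v)\,x_{jv}$$

subject to

$$\sum_v x_{jv}=1\qquad\forall j \tag{2}$$

$$\sum_{u\supseteq v}y_u\le1\qquad\forall v\in V \tag{3}$$

$$\sum_{v\subset w}x_{jv}+\sum_{u\supseteq w}y_u\le1\qquad\forall j,\ \forall w\in W_j. \tag{4}$$

Set $\mathrm{LB}=\infty$ if the LP is infeasible. Constraint (4) says that job $j$ cannot run inside $w$ if another job occupies all of $w$.

*Theorem 3:* $\mathrm{LB}$ can be computed in polynomial time, and $\mathrm{LB}\le\mathrm{OPT}_1$.

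*Proof:* The LP has polynomial size. Given a schedule that is feasible at unit speed, take the cells of Lemma 2 and set $x_{jv_j}=1$. Constraints (2) and (3) hold because the cells are disjoint. If $v_j\subset w\in W_j$, then no chosen cell contains $w$. Otherwise, the first sum in (4) is zero. Thus (4) holds. Finally, $f_j(\beta_{v_j})\le f_j(C_j)$. ■

## III. Rounding the Linear Program

### A. Preliminaries

Fix a feasible solution $x$ of the LP. The rounding proceeds from the highest level to the lowest. It *marks* certain disjoint cells of $V$, and all processing will take place inside the marked cells. A cell of $V$ is *exposed* if no marked cell strictly contains it. Only exposed cells are marked. Define

$$\rho_v=1-\sum_{u\supsetneq v}y_u .$$

By (3), $\rho_v\ge y_v$. In the randomized version of the rounding, $\rho_v$ will be the probability that $v$ is exposed.

At most one member of $W_j$ is marked. We call it the *state* $h_j$ of job $j$, and we put $h_j=\emptyset$ if there is none. By convention, $\beta_\emptyset=0$, and every cell strictly contains $\emptyset$. For $h\in W_j\cup\{\emptyset\}$ and $v\in V_j$, define

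$$\theta_{jv}(h)=1-\sum\{\,y_w:\ w\in W_j,\ w\supsetneq h,\ w\supset v\,\}. \tag{5}$$

Every $w$ in this sum strictly contains $v$. Hence

$$y_v\le\rho_v\le\theta_{jv}(h)\le1. \tag{6}$$

In state $h$, job $j$ scales $x_{jv}$ up to $x_{jv}/\theta_{jv}(h)$ and keeps the earliest unit of the resulting mass. Precisely, define $z_{jv}(h)$, $v\in V_j$, by

$$\sum_{v:\,\beta_v\le t}z_{jv}(h)=\min\Big\{1,\ \sum_{v:\,\beta_v\le t}\frac{x_{jv}}{\theta_{jv}(h)}\Big\}\qquad\forall t. \tag{7}$$

Terms with $x_{jv}=0$ are taken to be zero, and the other denominators are positive by (6). It follows from (2), (6), and (7) that

$$\sum_vz_{jv}(h)=1,\qquad 0\le z_{jv}(h)\le x_{jv}/\theta_{jv}(h). \tag{8}$$

We use one fact from polyhedral combinatorics. A family of sets is *laminar* if any two of its members are nested or disjoint. The incidence matrix of the union of two laminar families on the same ground set is totally unimodular [13, Ch. 41].

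### B. Rounding Algorithm

Consider the round for level $\lambda$, when all higher levels have been processed. The state of each job $j$ with $\lambda_j=\lambda$ is now known, and we write $z_{jv}=z_{jv}(h_j)$. For each exposed cell $v$ of length $\lambda$, let $q_v=y_v/\rho_v$.

The polytope $\mathcal P_\lambda$ has a variable $X_{jv}$ for each job $j$ of level $\lambda$ and each $v\in V_j$. It also has a variable $M_v$ for each exposed cell $v$ of length $\lambda$. Its constraints are

$$\sum_vX_{jv}=1,\qquad X_{jv}\ge0 \tag{9}$$

$$\sum_jX_{jv}\le M_v,\qquad\lfloor q_v\rfloor\le M_v\le\lceil q_v\rceil\qquad(v\text{ exposed}) \tag{10}$$

$$\sum_{v\subseteq u}\sum_jX_{jv}\le\Big\lceil\sum_{v\subseteq u}\sum_jz_{jv}\Big\rceil. \tag{11}$$

In these constraints, $j$ ranges over the jobs of level $\lambda$. Constraint (11) is imposed for every cell $u$, in $V$ or not, that has length at least $\lambda$ and is contained in a marked cell.

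**Algorithm. Mark and Assign**

Step 0) No cell is marked. Let $\lambda$ be the highest level of any job.

Step 1) Form $\mathcal P_\lambda$ and choose an integer point $(X,M)$ of it.

Step 2) Mark every exposed cell $v$ of length $\lambda$ with $M_v=1$.

Step 3) Assign each job $j$ of level $\lambda$ to the cell $v_j$ with $X_{jv_j}=1$. Set its *target* to $D_j=\max\{\beta_{v_j},\beta_{h_j}\}$.

Step 4) If some job has a lower level, move to the next such level and go to 1. Otherwise, **STOP**.

A cell may be marked even if no job is assigned to it. The next lemma holds for every choice made in Step 1).

*Lemma 4:* Every exposed cell has $\rho_v>0$, and every marked cell has $y_v>0$. Each $\mathcal P_\lambda$ is an integral polytope, has a description of polynomial size, and contains $(z,q)$. At termination, every $v_j$ is contained in a marked cell, and $D_j\le\bar d_j$.

*Proof:* We argue by induction on the rounds. Let $v$ be exposed. If no cell of $V$ strictly contains $v$, then $\rho_v=1$. Otherwise, the smallest such cell $u$ is exposed and unmarked. Then $q_u<1$ by (10), and $\rho_v=\rho_u-y_u>0$. Thus $q_v$ is defined and lies in $[0,1]$. If $v$ is marked, then $q_v>0$ by (10).

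For exposed $v$, (6) and (8) give $\sum_jz_{jv}\le y_v/\rho_v=q_v$. Hence $(z,q)\in\mathcal P_\lambda$.

To prove integrality, replace $M_v$ by the nonnegative slack $M_v-\sum_jX_{jv}$, which is a unimodular change of variables. The equations in (9) involve disjoint sets of variables. The sets of variables in (10) and (11) form a second laminar family, since (10) concerns only exposed cells and (11) only unexposed ones. All right-hand sides are integers, so $\mathcal P_\lambda$ is integral. By laminarity, (11) has at most $2|V|$ distinct nontrivial rows. They are found by starting from the candidate cells in each marked cell and repeatedly splitting a group at the midpoint of the smallest cell that contains it.

If $v_j$ is exposed, then it is marked by (10). Otherwise, it already lies in a marked cell.

Finally, $\beta_{v_j}\le\bar d_j$ by the definition of $V_j$. If $h_j\ne\emptyset$, then $y_{h_j}>0$. By (2) and (4), some cell of $V_j$ is not contained in $h_j$. That cell starts no earlier than $r_j$, so it lies to the right of $h_j$. Hence $\beta_{h_j}\le\bar d_j$. ■

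In the *randomized version*, Step 1) writes $(z,q)$ as a convex combination of vertices of $\mathcal P_\lambda$ and draws a vertex according to the coefficients.

*Lemma 5:* In the randomized version, $\Pr[v\text{ is marked}]=y_v$ for all $v\in V$. Moreover, for every job $j$ and every $t\ge0$,

$$\Pr[D_j\le t]\ \ge\ F_j(t):=\sum_{v:\,\beta_v\le t}x_{jv}.$$

*Proof:* Suppose that the first claim holds for all cells longer than $v$. At most one cell that strictly contains $v$ is marked, so $v$ is exposed with probability $\rho_v$. Given any history in which it is exposed, it is marked with probability $y_v/\rho_v$. The first claim follows by induction.

Fix $j$ and $t$. Let $Q=\{w\in W_j:\beta_w>t\}$ and

$$\pi=1-\sum_{w\in Q}y_w=\Pr[h_j\notin Q].$$

Every $v\in V_j$ with $\beta_v\le t$ lies in $[r_j,t)$, and hence in every member of $Q$.

We first show that $F_j(t)\le\pi$. This is clear if $Q$ is empty. Otherwise, $Q$ consists of its smallest member $w$ and the cells of $V$ that contain $w$, and the inequality follows from (4) for $w$. We may therefore assume that $\pi>0$.

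Consider a state $h\notin Q$. Then $\beta_h\le t$, and every member of $Q$ strictly contains $h$. For $v\in V_j$ with $\beta_v\le t$, all members of $Q$ thus appear in the sum in (5), so $\theta_{jv}(h)\le\pi$. Given $h_j=h$, job $j$ is assigned to $v$ with probability $z_{jv}(h)$. By (7),

$$\Pr[D_j\le t\mid h_j=h]\ge\min\{1,F_j(t)/\pi\}=F_j(t)/\pi .$$

The states outside $Q$ have total probability $\pi$, which proves the second claim. ■

Since $f_j$ is nondecreasing, Lemma 5 implies that

$$\mathbb E\,f_j(D_j)\le\sum_vf_j(\beta_v)\,x_{jv}\qquad\forall j. \tag{13}$$

### C. Deterministic Choice

*Lemma 6:* Step 1) can be carried out deterministically in polynomial time so that

$$\sum_jf_j(D_j)\le\sum_j\sum_vf_j(\beta_v)\,x_{jv}.$$

*Proof:* We use conditional expectations. For job $j$, give each state $w\in W_j$ the weight $y_w$, and give the state $\emptyset$ the weight $1-\sum_{w\in W_j}y_w$. By Lemma 5, these are the probabilities of the states in the randomized version. Put

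$$g_j(h)=\sum_vz_{jv}(h)\,f_j(\max\{\beta_v,\beta_h\}).$$

For a set $U$ of states with positive total weight, let $G_j(U)$ be the weighted average of $g_j$ over $U$.

Between rounds, let $U_j$ be the set of states still open to an unassigned job $j$. If some $h\in W_j$ has been marked, then $U_j=\{h\}$. Otherwise, $U_j$ consists of $\emptyset$ and the members of $W_j$ whose level has not been processed.

The total weight of $U_j$ is positive. In the first case, it is $y_h>0$. In the second, it is either 1 or $\rho_u-y_u$, where $u$ is the smallest processed member of $W_j$. That cell is exposed and unmarked, so $\rho_u-y_u>0$. Define

$$\Phi=\sum_{j\text{ assigned}}f_j(D_j)+\sum_{j\text{ unassigned}}G_j(U_j).$$

Initially, $\Phi$ is the expectation of $\sum_jf_j(D_j)$ in the randomized version. By (13), it is at most the cost of $x$.

In the round for level $\lambda$, two kinds of terms change.

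1) A job $j$ of level $\lambda$ has $U_j=\{h_j\}$. Its term becomes $\sum_vX_{jv}f_j(\max\{\beta_v,\beta_{h_j}\})$, which equals the old term at $X=z$.

2) For a job $j$ of lower level, the term changes only if $U_j$ contains a cell $w$ of length $\lambda$. Then $w$ is exposed, and the total weight of $U_j$ is $\rho_w$. The term becomes
$$M_w\,g_j(w)+(1-M_w)\,G_j(U_j\setminus\{w\}).$$
The second summand is omitted if $q_w=1$, since (10) then forces $M_w=1$. This expression equals the old term at $M_w=q_w$.

Thus the new value of $\Phi$ is given by an affine function of $(X,M)$, whose value at $(z,q)$ is the old value of $\Phi$. Its coefficients are computable in polynomial time. We choose a vertex of $\mathcal P_\lambda$ that minimizes this function. The vertex is integral by Lemma 4, and $\Phi$ does not increase. At termination, $\Phi=\sum_jf_j(D_j)$. ■

## IV. Timetabling

We now show that every execution of Mark and Assign yields targets that can be met at speed 12. The reason is that the scaling in (7) never overloads a marked cell.

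*Lemma 7:* Let $b$ be a marked cell, and let $I\subseteq b$ be a half-open interval whose endpoints are endpoints of cells. Then

$$\sum_{j:\,v_j\subseteq I}p_j\le12\,|I|.$$

*Proof:* Consider a job $j$ and a cell $v\in V_j$ with $v\subsetneq b$. We claim that $\theta_{jv}(h_j)\ge\rho_b$. Any $w$ in the sum in (5) contains $v$, so $w$ and $b$ are nested. If $w\subseteq b$, then $b\in W_j$ and hence $h_j=b$, which contradicts $w\supsetneq h_j$. Thus $w\supsetneq b$, and the claim follows. By (8),

$$\sum_jz_{jv}\le y_v/\rho_b\qquad\text{for all }v\subsetneq b.$$

For any time $\tau\in b$, apply (3) to the smallest cell of $V$ that contains $\tau$. This gives

$$\sum_{v:\ \tau\in v\subsetneq b}y_v\le\rho_b .$$

Let $u\subseteq b$ be any cell. Integrating over $\tau\in u$ and combining the two inequalities, we get

$$\sum_{v\subseteq u,\ v\ne b}|v|\sum_jz_{jv}\le|u|. \tag{14}$$

For each level $\lambda\le|u|$ with $\lambda<|b|$, the cell $b$ was marked before the round for $\lambda$. By (11), the number of jobs of level $\lambda$ assigned inside $u$ exceeds their total $z$-mass in $u$ by at most one. If $u=b$, then (10) shows that at most one job is assigned to $b$ itself. Hence, beyond the mass counted in (14), there is at most one job for each of the lengths $|u|,|u|/2,|u|/4,\ldots$. Therefore

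$$\sum_{j:\,v_j\subseteq u}\lambda_j\le|u|+2|u|=3|u|.$$

Since $p_j<4\lambda_j$, the lemma holds for $I=u$. In general, the maximal cells contained in $I$ partition $I$, and each $v_j\subseteq I$ lies in one of them. Summing over these cells completes the proof. ■

Each marked cell $b$ is timetabled separately. A job with $v_j\subseteq b$ is *ready* if $r_j\le\alpha_b$ and *arriving* otherwise.

**Algorithm. Two-Ended Timetable**

Step 0) Sort the ready jobs by nondecreasing $\beta_{v_j}$ and the arriving jobs by nondecreasing $\alpha_{v_j}$.

Step 1) Run the ready jobs consecutively at speed 12, with the first starting at $\alpha_b$.

Step 2) Run the arriving jobs consecutively at speed 12, with the last ending at $\beta_b$.

*Lemma 8:* The resulting schedule is feasible at speed 12, and $C_j\le D_j$ for all $j$.

*Proof:* The marked cells are disjoint, and by Lemma 4 each job belongs to exactly one of them. Lemma 7 with $I=b$ shows that the two groups fit in $b$ without overlapping.

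A ready job $j$ starts no earlier than $\alpha_b\ge r_j$. Its cell and the cells of the ready jobs before it lie in $[\alpha_b,\beta_{v_j})$. By Lemma 7, $C_j\le\beta_{v_j}\le D_j$.

For an arriving job $j$, its cell and the cells of the jobs after it lie in $[\alpha_{v_j},\beta_b)$. By Lemma 7, it starts no earlier than $\alpha_{v_j}\ge r_j$. Furthermore, $\alpha_b<r_j\le\alpha_{v_j}<\beta_b$, so $v_j\ne b$ and $b\in W_j$. Thus $h_j=b$, and $C_j\le\beta_b=D_j$.

The deadlines are met because $D_j\le\bar d_j$ by Lemma 4. ■

## V. Complete Algorithm and Consequences

**Algorithm. Sequence**

Step 0) Construct the sets $V_j$ and solve the LP. If it is infeasible, report that the instance is infeasible at unit speed and **STOP**.

Step 1) Apply Mark and Assign to an optimal solution, making the choices of Lemma 6.

Step 2) Apply Two-Ended Timetable to every marked cell. **STOP**.

*Theorem 9:* Consider any single-machine instance with release dates, deadlines, and nondecreasing cost functions that can be evaluated in polynomial time. Algorithm Sequence is deterministic and runs in polynomial time. It either reports correctly that the instance is infeasible at unit speed, or returns a nonpreemptive schedule that is feasible at speed 12 and satisfies

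$$\sum_jf_j(C_j)\le\mathrm{LB}\le\mathrm{OPT}_1.$$

*Proof:* Theorem 3 justifies the report of infeasibility and gives $\mathrm{LB}\le\mathrm{OPT}_1$. If the LP is feasible, Lemma 8 gives a feasible schedule with $f_j(C_j)\le f_j(D_j)$ for all $j$. Lemma 6 gives $\sum_jf_j(D_j)\le\mathrm{LB}$.

There are at most $n$ rounds, and each solves a linear program of polynomial size. The numbers $z_{jv}(h)$ and $q_v$ are computed directly from $x$, so their encoding lengths do not grow from round to round. ■

*Corollary 10:* With or without hard deadlines, and for nonnegative weights, speed 12 suffices to match the unit-speed optimum in polynomial time for $1|r_j|\sum w_jC_j$, $1|r_j|\sum w_j(C_j-r_j)$, $1|r_j|\sum w_jT_j$, and $1|r_j|\sum w_jU_j$.

Here $T_j$ is the tardiness and $U_j$ the lateness indicator with respect to a due date, which may differ from the deadline. Each of these costs is nondecreasing in $C_j$, so Theorem 9 applies.

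Lemma 5 does not depend on the objective. It therefore allows several criteria to be handled together.

*Corollary 11:* For $k=1,\ldots,m$, let $f_j^k$ be nondecreasing cost functions that can be evaluated in polynomial time, and let $\Gamma_k$ be a rational budget. Suppose that some schedule feasible at unit speed satisfies $\sum_jf_j^k(C_j)\le\Gamma_k$ for all $k$. Then, in expected polynomial time, we can draw a schedule that is always feasible at speed 12 and meets every budget in expectation.

*Proof:* Add the constraints $\sum_j\sum_vf_j^k(\beta_v)x_{jv}\le\Gamma_k$ to the LP. It remains feasible by Lemma 2. Use the randomized version of the rounding, and apply (13) to each $f_j^k$, together with Lemma 8. ■

Some fixed amount of extra speed is unavoidable. This is an easy consequence of a result of Maack *et al.* [10]. Suppose that machines are arranged on a line, and each job has an integer size and may be assigned only to a given interval of machines. They prove that, unless P = NP, the minimum makespan cannot be approximated in polynomial time within any ratio below $9/8$.

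*Proposition 12:* Unless P = NP, the speed 12 in Theorem 9 cannot be replaced by any $s<9/8$, even if all costs are zero.

*Proof:* Fix a rational $\eta>0$ with $s(1+2\eta)<9/8$. Given an integer trial makespan $T\ge1$, represent the machines by consecutive time slots of length $T$, separated by intervals of length $\eta$. Each separating interval is the window of a separator job with processing time $\eta$. Each original job receives the window that runs from the start of its first eligible slot to the end of its last.

An assignment with makespan at most $T$ gives a schedule that is feasible at unit speed. Conversely, in a schedule that is feasible at speed $s$, the separator jobs split the original jobs into one group for each slot. Every job is eligible for its slot, and each group has total size at most $s(T+2\eta)$. Binary search on $T$ would therefore approximate the makespan within $s(1+2\eta)<9/8$. ■

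## VI. Discussion and Future Research

We have shown that, on a single nonpreemptive machine with release dates and deadlines, one constant speed suffices to match the optimal cost in polynomial time for every sum of nondecreasing completion costs. For WCT, this gives a lower bound that accounts for infeasibility with a worst-case guarantee, together with a schedule at speed 12 that attains the bound.

The constant 12 is the product of a factor 4 from aligning jobs to cells and a factor 3 from Lemma 7. We do not claim that it is the best possible. In particular, our result does not subsume the smaller speeds that [7] achieves for specific objectives in quasi-polynomial time. The polynomial that bounds our running time also has high degree. Whether constraints (4) help in a branch-and-bound code such as that of [11] is a question for experiments.

Two restrictions are essential to our proofs. First, costs must be nondecreasing, since jobs may finish well before their targets. Earliness penalties and the negative weights mentioned in [11] are therefore not covered. Second, there must be only one machine, so that a single marked cell describes everything that blocks a job at its release date. We do not know whether a speed independent of the number of machines gives the same guarantee on identical parallel machines.
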